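# Fair Rollout of Multiple Decision Models: Trading Deployment Rounds for Disparate Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

When decision models affect one another's inputs, their fairness depends on a distribution that is observed only after deployment. Classifiers trained on static data may therefore prove unfair, while deploying them one by one is slow. In this paper, we ask how many rounds are needed to put $l$ given classifiers in place, with $n$ records per group per round, if every interim system must also be fair. Let $\tau$ be the fairness threshold, and let $\beta$ bound how differently an interim classifier may treat two people who differ only in the protected attribute. We prove that the worst-case number of rounds is

$$\Theta\Big(\sqrt{l/\ln n}+(1-\tau-\beta)_+\; l/\ln n\Big).$$

Without the protected attribute, deployment in topological order is optimal, including the leading constant. A quadratic speed-up is possible in every causal model, but in the worst case it requires nearly maximal disparate treatment.

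## 1 Introduction

Keeping a system of interacting decision models fair is an important task in machine learning. Hu, Wu, Zhang and Wu [1] model each classifier as a soft intervention and train all classifiers from one static dataset. They motivate this by the time it would take to deploy the classifiers one after another. As an example, suppose that a school, an employer and a bank adopt classifiers trained in this way. Together, the new rules may produce life histories that almost never occur in the old data. The bank's fairness then rests on an extrapolation that only deployment can check.

Ideally, this check would be fast and would never expose the population to an unfair system. Trusting the static data takes one deployment, and proceeding one by one takes $l$. It is natural to ask how many are really needed.

In this paper, we determine this number. Our fast procedure gives one group a noisy version of all the classifiers and reduces the noise everywhere at once. Meanwhile, the other group is accepted at random, at matching rates, and then the roles are exchanged. Our lower bounds show that the resulting number of rounds has the optimal order, and that such unequal treatment is necessary to attain it.

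**Related work.** The closest work is on deployment-efficient reinforcement learning. Huang et al. [2] show that learning a near-optimal policy in a linear MDP takes a number of deployments nearly linear in the horizon. They keep exploration safe by mixing whole trajectories. That requires a coin shared by all decisions, which separate soft interventions do not have. Wen et al. [3] stay fair while learning by exploring uniformly first. Their sample size depends on the smallest state occupancy, which can be exponentially small here. Deng et al. [4] obtain vanishing violation of stepwise fairness constraints. Our safety requirement follows Thomas et al. [5, 6], and the exponential cost of long-horizon importance sampling is well known [7].

We borrow several ideas. Gradual noise reduction is annealed importance sampling [8], and its square-root scaling in the dimension is known in sequential Monte Carlo [9]. The estimator and its analysis follow [10, 11]. Matching one group's acceptance rate by random decisions in the other is a known loophole of demographic parity [12, 13]. Lipton et al. [14] study the accuracy cost of forbidding disparate treatment. Stopping a change of measure at the first unsafe action is also an existing technique; see, e.g., [15].

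**Contributions.** To our knowledge, this is the first characterization of the rounds needed to deploy interacting classifiers fairly. The upper bounds need no causal graph, overlap assumption or historical data. The lower bounds hold for all adaptive, randomized procedures. The two match up to constants for every $\beta$, within a factor of two for $\beta\ge1-\tau$, and asymptotically for $\beta=0$.

## 2 Preliminaries

Bold letters denote vectors with one coordinate per decision, and $x_+=\max(x,0)$.

### 2.1 Causal Model and Soft Interventions

The variables, in topological order, are $S,X_1,Y_1,\dots,X_l,Y_l$. The protected attribute $S\in\{s^+,s^-\}$ has no parents. Each $Y_k\in\{0,1\}$ is a decision, and $X_k$ is the prescribed, finite-valued input of its classifier. A *model* specifies arbitrary conditional distributions $P(x_k\mid s,x_{<k},y_{<k})$.

A *system* $g=(g_1,\dots,g_l)$ is a collection of soft interventions. It sets $Y_k=1$ with probability $g_k(s,x_k)$. As in a Markovian causal model, different decisions use independent noise. A *record* $\omega=(s,x_1,y_1,\dots,x_l,y_l)$ then has probability

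$$P_g(\omega\mid s)=\prod_{k=1}^l P(x_k\mid s,x_{<k},y_{<k})\,g_k(y_k\mid s,x_k),\tag{1}$$

where $g_k(1\mid\cdot)=g_k$ and $g_k(0\mid\cdot)=1-g_k$. In particular, the records of one group do not depend on how the other group is treated.

### 2.2 Fairness and Treatment Gap

Let $a_k^s(g)=P_g(Y_k=1\mid s)$. The total effect of $S$ on decision $k$ is $T_k(g)=a_k^{s^+}(g)-a_k^{s^-}(g)$. Following [1], $g$ is *fair* if $|T_k(g)|\le\tau$ for all $k$. The *treatment gap* of $g$ is

$$\max_{k,x}\,|g_k(s^+,x)-g_k(s^-,x)|.$$

A *target* $h$ is a system of deterministic classifiers $h_k(x_k)\in\{0,1\}$ that do not use $S$. For $\mathbf q\in[0,1/2]^l$, the system $h[\mathbf q]$ flips the output of $h_k$ with probability $q_k$. We write $h[p]$ when every $q_k$ equals $p$.

## 3 Formulating Fair Rollout for Multiple Decisions

We are given a target $h$ and the historical decision system $g^0$. The model is unknown.

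**Definition 1.** *An $r$-round rollout with gap $\beta$ is a possibly randomized procedure of the following form. It first receives $n$ independent records per group under $g^0$. In round $i=1,\dots,r$, it uses all earlier records to choose a system $g^i$ with treatment gap at most $\beta$, and receives $n$ fresh records per group under $g^i$.*

*The rollout is **safe** if, in every model, $g^1,\dots,g^r$ are all fair with probability at least $1-\delta$. It **completes** in a model if $g^r=h$ with probability at least $1-\delta$ in that model.*

Safety is required even in models where the target is unfair. Completion will be required when the target is fair with a margin $\gamma$.

We fix $0<\gamma\le\tau<1/2$. Unless stated otherwise, limits are taken as

$$l,n\to\infty,\qquad\delta\to0,\qquad\ln\ln(l/\delta)=o(\ln n),\qquad\ln n=o(l).\tag{2}$$

For example, $n$ may be any fixed positive power of $l$, with $\delta=1/l$.

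### 3.1 Deriving Estimates and Interim Systems

Suppose that every decision possible under $g'$ is possible under $g$. By Eq. (1), the likelihood ratio

$$w(\omega)=\prod_k \frac{g'_k(y_k\mid s,x_k)}{g_k(y_k\mid s,x_k)}$$

does not involve the model. We estimate $a_k^s(g')$ by the average $\hat a_k^s$ of $w\,\mathbb 1_{w\le W}\,Y_k$ over $n$ group-$s$ records under $g$. We use the parameters

$$W=\frac{n\gamma^2}{192\ln(8l^2/\delta)},\qquad \rho=\sqrt{2\ln W}-\sqrt{8/\gamma},\qquad B(x)=\Big\lfloor\frac{\ln W}{-\ln(1-x)}\Big\rfloor.$$

Under (2), $\ln W\sim\ln n$ and $\rho\sim\sqrt{2\ln n}$.

To *test* decision $k$ is to check that $|\hat a_k^{s^+}-\hat a_k^{s^-}|\le\tau-\gamma/2$. If any test fails, the rollout deploys the constant system $1/2$ in all remaining rounds.

**Serial rollout.** Start with $h[(1-\tau)/2]$. In each later round, set the next $B((1-\tau)/2)$ noise coordinates to zero, or all remaining ones if there are fewer. Before deploying the new system, estimate its acceptance rates from the previous round and test its noiseless decisions.

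**Mirror rollout.** This procedure is for $\beta\ge1/2$. Put

$$u=(1-\tau-\beta)_+,\qquad\nu(\theta)=\sin^2(\theta/2),\qquad N=\big\lceil\arccos(2\tau)\sqrt l/\rho\big\rceil.$$

Define noise vectors $\mathbf q^0,\dots,\mathbf q^J$ as follows.

1. In $\mathbf q^0,\dots,\mathbf q^N$, all coordinates equal $\nu(\theta)$, where $\theta$ moves in equal steps from $\arccos(2\tau)$ down to $\arccos(1-2u)$. The noise thus falls from $1/2-\tau$ to $u$.
2. If $u=0$, set $J=N$. Otherwise, each further step sets the next $B(u)$ coordinates to zero, and $J=N+\lceil l/B(u)\rceil$.

Each step $i<J$ consists of two rounds, one for each group $s$. In the round for $s$:

- Group $s$ receives $h[\mathbf q^i]$. Its records are used to estimate its acceptance rates under $h[\mathbf q^{i+1}]$.
- The other group receives $h_k$ wherever $q^i_k=0$. Elsewhere it is accepted with a constant probability $c_k$. We take $c_k=1/2$ for $i=0$. For $i\ge1$, $c_k$ is the point of $[\tau,1-\tau]$ nearest to the estimate of $a_k^s(h[\mathbf q^i])$.

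Step $J$ is a single round that deploys $h$. Before each step $i\ge1$, all decisions with $q_k^i=0$ are tested.

### 3.2 Problem Formulation

**Problem Formulation 1.** *Find the least $r=r^*(\beta)$ such that, for all input ranges, targets $h$ and historical systems, some safe $r$-round rollout with gap $\beta$ completes in every model satisfying $\max_k|T_k(h)|\le\tau-\gamma$.*

### 3.3 Bounds on the Number of Rounds

**Theorem 1.** *Uniformly over $\beta\in[0,1]$, with constants depending only on $\tau$,*

$$r^*(\beta)=\Theta\left(\sqrt{\frac l{\ln n}}+(1-\tau-\beta)_+\frac l{\ln n}\right).$$

*Moreover,*

$$r^*(0)=(1+o(1))\,\frac l{\ln n}\,\ln\frac2{1+\tau},$$

*and for $\beta\ge1-\tau$,*

$$1-o(1)\le\frac{r^*(\beta)}{\arccos(2\tau)\sqrt{l/(2\ln n)}}\le2+o(1).$$

The square-root term is needed even when the true model contains no discrimination. In the *independent instance*, the $X_k$ are independent uniform bits, $h_k(x)=x$, and $g^0=h[p]$ for a fixed $p\in(0,1/2-\tau)$. Here $h$ is exactly fair and each $h_k$ is the Bayes classifier, so $h$ is optimal for the 0–1 version of the problem in [1].

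**Theorem 2.** *For every $\beta$, the least number of rounds of a safe rollout that completes in the independent instance is*

$$(1+o(1))\arccos(1-2p)\sqrt{l/(2\ln n)}.$$

*The lower bound, multiplied by $1-3\delta$, also holds for fixed $\delta<1/3$ whenever $n\to\infty$ and $\ln n=o(l)$.*

*Proof Sketch.* A batch of $n$ records supports a step of Kullback–Leibler divergence about $\ln n$. This pays for moving all $l$ angles $\theta$ by about $\sqrt{2\ln n/l}$, or for removing noise $u$ from about $(\ln n)/u$ decisions. For the lower bounds, we assign a progress value to systems and to records. For each level of progress we construct models that become discriminatory only beyond that level. A safe rollout therefore cannot move far past the records it has seen, and records rarely move far past the system that produced them. Complete proofs of both theorems are in the supplementary material. □

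**Corollary 1.** *Fix $\delta<1/3$. A safe procedure that deploys $h$ in the independent instance directly from static data needs $n=e^{\Omega(l)}$ records.*

## 4 Conclusions and Future Work

We determined how the number of rounds in a fair rollout depends on the number of decisions, the batch size and the permitted disparate treatment. The transition from linear to square-root growth occurs at $\beta=1-\tau$, and the two terms balance when $1-\tau-\beta$ is of order $\sqrt{\ln n/l}$.

The factor of two for $\beta\ge1-\tau$ remains open. Theorem 2 shows that raising the lower bound would require a different instance. Our upper bounds are asymptotic and have not been evaluated experimentally. Our lower bounds rely on prescribed classifier inputs, independent noise and unrestricted attribute mechanisms. If all institutions could share a coin for each person, they could instead try $h$ on a random $\tau$-fraction of the population and treat everyone else alike.

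## Broader Impact

The mirror rollout satisfies total-effect fairness while deciding at random for one group. We do not recommend it where individuals' interests are at stake. Theorem 1 shows that a deadline combined with a parity requirement can force nearly maximal disparate treatment. It also quantifies the time a regulator must allow in order to rule such treatment out.

---

# Supplementary Material

## A Proof of the Upper Bounds

**Lemma 1.** *If $P_{g'}(w>W\mid s)\le\gamma/8$, then with probability at least $1-\delta/(4l)$ we have $|\hat a_k^s-a_k^s(g')|\le\gamma/4$ for all $k$.*

*Proof.* The mean of $\hat a_k^s$ is $P_{g'}(Y_k=1,\,w\le W\mid s)$, so its bias is at most $\gamma/8$. Each summand lies in $[0,W]$ and has second moment at most $W\,\mathbb E_g[w\mid s]=W$. By Bernstein's inequality, a deviation from the mean exceeding $\gamma/8$ has probability at most

$$2\exp\Big(-\frac{n(\gamma/8)^2}{3W}\Big)=\frac{\delta}{4l^2}.$$

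A union bound over $k$ finishes the proof. □

**Lemma 2.** *In every model, the hypothesis of Lemma 1 holds in each of the following cases.*

1. *$g=h[\nu(\theta)]$ and $g'=h[\nu(\theta')]$, where $0\le\theta'\le\theta\le\pi/2$ and $(\theta-\theta')\sqrt l\le\rho$.*
2. *$g=h[\mathbf q]$, and $g'$ is obtained by zeroing at most $B(x)$ coordinates of $\mathbf q$ that equal $x\in(0,1/2]$.*

*Proof.* In Part 2, $w\le(1-x)^{-B(x)}\le W$.

For Part 1, assume $\theta'<\theta$, since otherwise $w=1$. Under $g'$, the flips are independent whatever the model. Hence $\ln w$ is a sum of $l$ independent Bernoulli log-likelihood ratios. The derivative $\dot\nu=\frac12\sin\theta=\sqrt{\nu(1-\nu)}$ is increasing on $[0,\pi/2]$. The mean of each term is therefore

$$\mathrm{KL}\big(\nu(\theta')\,\|\,\nu(\theta)\big)=\int_{\theta'}^{\theta}\frac{\nu(z)-\nu(\theta')}{\dot\nu(z)}\,dz\le\int_{\theta'}^\theta(z-\theta')\,dz=\frac{(\theta-\theta')^2}2.$$

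Its standard deviation is zero if $\theta'=0$. Otherwise it equals

$$\dot\nu(\theta')\big(\operatorname{logit}\nu(\theta)-\operatorname{logit}\nu(\theta')\big)=\dot\nu(\theta')\int_{\theta'}^\theta\frac{dz}{\dot\nu(z)}\le\theta-\theta'.$$

Thus $\ln w$ has mean at most $\rho^2/2$ and variance at most $\rho^2$. Since $\ln W\ge\rho^2/2+\rho\sqrt{8/\gamma}$, Chebyshev's inequality gives the claim. □

For large $l$ and $n$, each rollout below uses Lemma 1 at most $4l$ times, always in a case covered by Lemma 2. So with probability at least $1-\delta$, all its estimates are accurate to $\gamma/4$. We work on this event. A passed test then implies $|T_k|\le\tau$, and $|T_k|\le\tau-\gamma$ implies that the test is passed. The fallback system is fair in every model.

### A.1 The Serial Rollout

The treatment gap is zero. A noisy classifier takes values in an interval of length $\tau$, so it is fair whatever happens upstream.

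The noiseless decisions form a prefix, and hence have total effects $T_k(h)$. They are deployed only after being tested, which proves safety. If $\max_k|T_k(h)|\le\tau-\gamma$, all tests pass. Therefore, for every $\beta$,

$$r^*(\beta)\le1+\Big\lceil\frac l{B((1-\tau)/2)}\Big\rceil=(1+o(1))\frac l{\ln n}\ln\frac2{1+\tau}.\tag{3}$$

### A.2 The Mirror Rollout

By Eq. (1), the group-$s$ records in the round for $s$ have exactly their distribution under $h[\mathbf q^i]$. Lemmas 1 and 2 thus apply although the constants $c_k$ depend on earlier data.

The noiseless decisions again form a prefix on which both groups receive $h$. They are handled as in Section A.1.

Consider a noisy decision $k$, and let $a=a_k^s(h[\mathbf q^i])$. The other group's acceptance rate is exactly $c_k$, whatever the distribution of its attributes. If $i=0$, then $a\in[1/2-\tau,1/2+\tau]$ and $c_k=1/2$. If $i\ge1$, then

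$$c_k\le\max(\tau,\,a+\gamma/4)\le a+\tau,\qquad c_k\ge\min(1-\tau,\,a-\gamma/4)\ge a-\tau.$$

In both cases the decision is fair. Its acceptance probabilities lie in $[u,1-u]$ for one group and in $[\tau,1-\tau]$ for the other. The treatment gap is thus at most $1-u-\tau\le\beta$.

The rollout has $2J+1$ rounds. Uniformly over $\beta\ge1/2$, this gives

$$r^*(\beta)\le(2+o(1))\left(\arccos(2\tau)\sqrt{\frac l{2\ln n}}+\frac l{\ln n}\ln\frac1{1-u}\right).\tag{4}$$

### A.3 The Independent Instance

Let $d=\arccos(1-2p)$, so that $g^0=h[\nu(d)]$. Lower the angle from $d$ to zero in $\lceil d\sqrt l/\rho\rceil$ equal steps, for both groups together. Before each deployment, estimate the rates from the preceding batch and test every decision.

This rollout is safe and has gap zero. In the independent instance, every system on the path has zero total effects, so all tests pass. This proves the upper bound of Theorem 2.

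## B Proof of the Lower Bounds

In this section, all systems have treatment gap at most $\beta$.

**Lemma 3.** *Fix a model $\mathcal M$ and numbers $L,\Lambda>0$ and $\kappa\ge0$. Suppose that systems and records are assigned real values $\Phi$, called progress, with the following properties.*

1. *$\Phi(g^0)=0$ and $\Phi(h)\ge L+\kappa$.*
2. *For each $b\in(0,L]$, there are models $\mathcal M_b^0,\mathcal M_b^1$ such that:*
   - *under every system, each record with $\Phi(\omega)<b$ has the same probability in both models as in $\mathcal M$;*
   - *each system with $\Phi(g)\ge b+\kappa$ is unfair in at least one of the two.*
3. *For every system $g$, including $g^0$, the largest progress $U$ in a batch drawn under $g$ in $\mathcal M$ satisfies $\mathbb E(U-\Phi(g))_+\le\Lambda$.*

*Then every safe rollout that completes in $\mathcal M$ has $r\ge(1-3\delta)L/(\Lambda+\kappa)$.*

*Proof.* Fix $b$ and $v\in\{0,1\}$. Let $G_v$ be the event that, for some $i\ge1$, the system $g^i$ is unfair in $\mathcal M_b^v$ and all records from rounds $0,\dots,i-1$ have progress below $b$.

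Partition $G_v$ by the least such $i$. Each part is determined by the procedure's own randomness and by records of progress below $b$. Hence $G_v$ has the same probability in $\mathcal M$ as in $\mathcal M_b^v$. By safety, this probability is at most $\delta$.

In $\mathcal M$, with probability at least $1-3\delta$, the rollout ends at $h$ and neither $G_0$ nor $G_1$ occurs. On this event, let $i\ge1$ be the first round with $\Phi(g^i)\ge b+\kappa$. By Property 2, some round $j<i$ has largest record progress $U_j\ge b$. By the choice of $i$, we also have $\Phi(g^j)<b+\kappa$. Therefore

$$1-3\delta\le\sum_{j=0}^{r-1}P\big(\Phi(g^j)-\kappa<b\le U_j\big).$$

Integrate over $b\in(0,L]$. By Property 3, applied conditionally on the past, each term contributes at most $\Lambda+\kappa$. □

We first apply the lemma to a model with a simple notion of progress, and then to the independent instance.

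### B.1 The Linear Term

Assume $u=1-\tau-\beta>0$. Let the inputs be bits, $h_k(x)=x$, and $g^0=h[(1-\tau)/2]$. In the model $\mathcal M$, the input $X_k$ is uniform if $Y_j=X_j$ for all $j<k$. Otherwise $X_k=\mathbb 1_{S=s^+}$. Under $h$ all inputs are uniform, so $T_k(h)=0$ for every $k$.

For a record, let $\Phi(\omega)$ be the first $k$ with $y_k\ne x_k$, or $l+1$ if there is none. For a system, let $\Phi(g)$ be the last $k$ such that

$$g_k(s,1)-g_k(s,0)>\tau+\beta\quad\text{for some }s,$$

or zero if there is none. Property 1 holds with $L=l$ and $\kappa=0$.

For Property 2, obtain $\mathcal M_b^0=\mathcal M_b^1$ from $\mathcal M$ by always setting $X_k=\mathbb 1_{S=s^+}$ when $k\ge b$. This does not affect records with $\Phi(\omega)<b$. If $\Phi(g)=k\ge b$, with witness $s$, then in the new model

$$T_k(g)=g_k(s^+,1)-g_k(s^-,0)\ge g_k(s,1)-g_k(s,0)-\beta>\tau.$$

For Property 3, consider a stage $k>\Phi(g)$. Given no earlier disagreement, the probability that $Y_k=X_k$ is

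$$\tfrac12\big(1+g_k(s,1)-g_k(s,0)\big)\le1-u/2=e^{-\xi},\qquad\text{where }\xi=\ln\frac2{2-u}<1.$$

Thus $P(U>\Phi(g)+j)\le\min(1,2ne^{-\xi j})$ for integers $j\ge0$. Summing over $j$ gives

$$\mathbb E(U-\Phi(g))_+\le1+\frac{\ln(2n)+1}\xi\le\frac{\ln(2n)+2}\xi.$$

Lemma 3 now yields

$$r^*(\beta)\ge(1-3\delta)\,\frac l{\ln(2n)+2}\,\ln\frac2{2-u}.\tag{5}$$

### B.2 The Square-Root Term

Let $\mathcal M$ be the independent instance, and let $d=\arccos(1-2p)<\pi/2$. Under any system $g$, the indicators $D_k=\mathbb 1_{Y_k\ne X_k}$ in group $s^+$ are independent, with means

$$q_k=\tfrac12\big(1-g_k(s^+,1)+g_k(s^+,0)\big)\in[0,1].$$

**Defining progress.** Fix $0<\varepsilon<\min(d,1)$. For $t\in[0,d-\varepsilon]$ and $x\in[0,1]$, put

$$f(t,x)=(1-x)\tan\frac{d-t}2-x\cot\frac{d-t}2.$$

Then $f(0,p)=0$ and $f(t,0)>0$. The function $f$ is affine in $x$ with slope $-\alpha(t)$, where $\alpha(t)=2/\sin(d-t)$. Note that $\alpha$ is increasing and is at most $\bar\alpha=2/\sin\varepsilon$.

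For $x\in\{0,1\}$, differentiation gives $-\partial_tf=(1+f^2)/2$. Averaging this identity over a Bernoulli variable of mean $x$, and bounding the second moment below by the variance, gives

$$-\partial_tf(t,x)\ge\tfrac12\big(1+\alpha(t)^2x(1-x)\big)\qquad\text{for all }x\in[0,1].$$

For $0\le m\le l$ and $\mathbf x\in[0,1]^l$, define

$$F_m(t,\mathbf x)=\sum_{k\le m}f(t,x_k)+(l-m)f(t,p).$$

The variable $F_m(t,\mathbf D)$ has mean $F_m(t,\mathbf q)$ and variance $V_m(t)=\alpha(t)^2\sum_{k\le m}q_k(1-q_k)$. The derivative bound shows that every $F_m$ is strictly decreasing in $t$, and that

$$F_m(t,\mathbf q)-F_m(t',\mathbf q)\ge\frac{t'-t}2\big(l+V_m(t)\big)\qquad\text{for }t\le t'.\tag{6}$$

Set

$$\Phi(\mathbf x)=\max\big\{t\in[0,d-\varepsilon]:\ \max_mF_m(t,\mathbf x)\ge0\big\}.$$

This is well defined because $F_0(0,\mathbf x)=0$. A system has progress $\Phi(\mathbf q)$. A record has progress $\Phi(\mathbf D)$ in group $s^+$, and zero in group $s^-$.

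Choose a constant $C>2$ with $(1-4/C^2)(1-2p)>2\tau$. Put $\kappa=C/\sqrt l$ and $L=d-\varepsilon-\kappa$. Property 1 holds, since $\Phi(g^0)=0$ and $\Phi(h)=d-\varepsilon$.

**Verifying Property 2.** Say that a group-$s^+$ record *triggers* at the first $m$ with $F_m(b,\mathbf D)\ge0$. This depends only on $D_1,\dots,D_m$. The model $\mathcal M_b^v$ agrees with $\mathcal M$, except that it sets all inputs after the trigger to $v$. Records of progress below $b$ never trigger, so their probabilities are unchanged.

Suppose that $\Phi(\mathbf q)\ge b+\kappa$, and take the least $m$ with $F_m(b+\kappa,\mathbf q)\ge0$. Since $F_0(b+\kappa,\mathbf q)<0$, we have $m\ge1$. By minimality,

$$0<F_m(b+\kappa,\mathbf q)-F_{m-1}(b+\kappa,\mathbf q)=\alpha(b+\kappa)(p-q_m)\le\bar\alpha.$$

Hence $q_m<p$ and $F_{m-1}(b+\kappa,\mathbf q)\ge-\bar\alpha$. Write $V=V_{m-1}(b)$. Once $C\sqrt l/4\ge\bar\alpha$, Eq. (6) gives

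$$F_{m-1}(b,\mathbf q)\ge\frac\kappa2(l+V)-\bar\alpha\ge\frac\kappa4(l+V).$$

The right side is positive and at least $(C/2)\sqrt V$. By Chebyshev's inequality, the probability $z$ of triggering before stage $m$ is at least $1-4/C^2$.

This probability is the same in all three models, because they agree until the trigger. Group $s^-$ is unaffected. The values of $T_m(g)$ in $\mathcal M_b^1$ and $\mathcal M_b^0$ therefore differ by

$$z\big(g_m(s^+,1)-g_m(s^+,0)\big)=z(1-2q_m)>2\tau.$$

So $g$ is unfair in at least one of the two models.

**Verifying Property 3.** By uniform continuity of $\ln\alpha$, there is a $\Delta_0>0$, depending only on $d$ and $\varepsilon$, such that

$$(1-\varepsilon)\,\alpha(t+\Delta)^2e^{\Delta\bar\alpha}\le\alpha(t)^2$$

whenever $t\ge0$, $0<\Delta\le\Delta_0$ and $t+\Delta\le d-\varepsilon$.

Take $t=\Phi(\mathbf q)$ and any such $\Delta$. Put $t'=t+\Delta$ and $\lambda=(1-\varepsilon)\Delta$. A centered random variable $Z\le1$ satisfies, for $y\ge0$,

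$$\ln\mathbb Ee^{yZ}\le(e^y-1-y)\operatorname{Var}Z\le\tfrac12y^2e^y\operatorname{Var}Z.$$

Applying this to $Z=q_k-D_k$ and $y=\lambda\alpha(t')$ gives

$$\ln\mathbb E\,e^{\lambda\alpha(t')(q_k-D_k)}\le\frac{\lambda\Delta}2\,\alpha(t)^2q_k(1-q_k).$$

It follows that

$$Q_m=\exp\Big(\lambda\big(F_m(t',\mathbf D)-F_m(t',\mathbf q)\big)-\frac{\lambda\Delta}2V_m(t)\Big)$$

is a nonnegative supermartingale in $m$, with $Q_0=1$.

Since $t=\Phi(\mathbf q)<d-\varepsilon$, continuity gives $F_m(t,\mathbf q)\le0$ for every $m$. By Eq. (6), $F_m(t',\mathbf q)\le-\frac\Delta2(l+V_m(t))$. Thus $F_m(t',\mathbf D)\ge0$ forces $Q_m\ge e^{\lambda\Delta l/2}$. Ville's maximal inequality yields

$$P\big(\Phi(\mathbf D)\ge\Phi(\mathbf q)+\Delta\big)\le e^{-(1-\varepsilon)l\Delta^2/2}\qquad\text{for }0<\Delta\le\Delta_0.$$

This bound also holds when $\Phi(\mathbf q)+\Delta>d-\varepsilon$, as the probability is then zero.

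Taking a union bound over the $n$ records and integrating over $\Delta$ gives

$$\mathbb E(U-\Phi(g))_+\le\int_0^\infty\min\big(1,ne^{-(1-\varepsilon)l\Delta^2/2}\big)\,d\Delta+d\,n\,e^{-(1-\varepsilon)l\Delta_0^2/2}.$$

For $n\ge2$, the integral is at most $(\sqrt{2\ln n}+1)/\sqrt{(1-\varepsilon)l}$. The last term is $e^{-\Omega(l)}$, because $\ln n=o(l)$. Property 3 therefore holds with

$$\Lambda=(1+o(1))\sqrt{\frac{2\ln n}{(1-\varepsilon)l}}.$$

Since $n\to\infty$, we have $\kappa=o(\Lambda)$. Applying Lemma 3 and then letting $\varepsilon\to0$ gives

$$r\ge(1-3\delta-o(1))\arccos(1-2p)\sqrt{\frac l{2\ln n}}.\tag{7}$$

### B.3 Completing the Proofs

*Proof of Theorem 2.* Combine Eq. (7) with Section A.3. □

*Proof of Corollary 1.* Otherwise there is a sequence with $l\to\infty$, $r=1$ and $\ln n=o(l)$. Extra records can be ignored, so we may assume $n\ge l$. The right side of Eq. (7) then tends to infinity, a contradiction. □

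*Proof of Theorem 1.* Eq. (7) holds for every fixed $p\in(0,1/2-\tau)$. Letting $p$ increase to $1/2-\tau$ gives, uniformly in $\beta$,

$$r^*(\beta)\ge(1-o(1))\arccos(2\tau)\sqrt{l/(2\ln n)}.\tag{8}$$

Eqs. (5) and (8), together with $\ln\frac2{2-u}\ge u/2$, give the lower bound on the order of $r^*(\beta)$.

For $\beta\ge1/2$, the matching upper bound follows from Eq. (4), since $\ln\frac1{1-u}\le2u$ for $u\le1/2$. For $\beta<1/2$, it follows from Eq. (3), since then $u>1/2-\tau$.

At $\beta=0$ we have $2-u=1+\tau$, so Eqs. (3) and (5) agree asymptotically. For $\beta\ge1-\tau$ we have $u=0$, so Eqs. (4) and (8) give the last claim. □
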